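# The Price of Shared Conditionals: Ranks and Complexity of OCF-Based Inference under Generalized Conditional Syntax Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The postulate of conditional syntax splitting (CSynSplit) lets an inference operator reason locally in subbases that share atoms. Its recent generalization (CSynSplit$^g$) also covers subbases that share nontrivial conditionals. We ask what this generalization costs. We consider operators that assign an ordinal conditional function (OCF) to every strongly consistent belief base over every finite signature. For (CSynSplit), we construct an operator that uses at most $n+1$ ranks on $n$ conditionals and has the complexity $\mathrm P^{\mathrm{NP}}_{\parallel}$ of System Z, and we show that both bounds are optimal. In contrast, every OCF-based operator satisfying (CSynSplit$^g$) needs $2^{\Omega(\sqrt n)}$ different ranks in the worst case. If it is also invariant under renaming atoms, its inference problem is $\mathrm P^{\mathrm{NP}}$-hard. Hence, lexicographic inference has the least possible complexity among the renaming-invariant OCF-based operators satisfying (CSynSplit$^g$).

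## 1 Introduction

Syntax splitting (Parikh, 1999) expresses that information about unrelated topics can be processed separately. For inductive inference from conditional belief bases, it takes the form of a relevance postulate and an independence postulate (Kern-Isberner et al., 2020). Heyninck et al. (2023) extended both to *safe* conditional splittings, whose subbases may share atoms, and used conditional independence to formalize the absence of the drowning effect. The subbases of a safe splitting cannot share a falsifiable conditional (Beierle et al., 2024). Spiegel et al. (2025, 2026) removed this restriction with *generalized safe* splittings and the postulate (CSynSplit$^g$).

Their evaluation suggests that the generalization comes for free. Lexicographic inference, System W, c-inference, and c-core closure all satisfy the new postulate, and System Z already violates the old one. To separate the two postulates, they use an operator that switches between System W and System Z. This leaves a question open: *is there anything desirable that an operator can achieve under (CSynSplit) but must give up under (CSynSplit$^g$)?*

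We show that OCF-based operators must give up a short plausibility scale. If they ignore the names of atoms, they must also give up the complexity of System Z, unless $\mathrm P^{\mathrm{NP}}_{\parallel}=\mathrm P^{\mathrm{NP}}$. Throughout, operators are defined on all strongly consistent belief bases over all finite signatures. This article makes the following contributions:

- An OCF-based operator, *override inference*, that satisfies (CSynSplit) and generalized conditional relevance, uses at most $n+1$ ranks on $n$ conditionals, and is decidable in $\mathrm P^{\mathrm{NP}}_{\parallel}$ (Propositions 8 and 10);
- Matching lower bounds for all OCF-based operators satisfying (CSynSplit) (Proposition 11);
- A proof that every renaming-invariant OCF-based operator satisfying (CSynSplit$^g$) is $\mathrm P^{\mathrm{NP}}$-hard (Proposition 20);
- A proof, without any invariance assumption, that every OCF-based operator satisfying (CSynSplit$^g$) needs $2^{\Omega(\sqrt n)}$ ranks in the worst case (Proposition 23).

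The closest earlier results concern particular semantics. System Z is $\mathrm P^{\mathrm{NP}}_{\parallel}$-complete and lexicographic inference is $\mathrm P^{\mathrm{NP}}$-complete (Eiter and Lukasiewicz, 2000). Splittings have been used to reduce the work for individual queries and belief bases (Heyninck et al., 2022; Kern-Isberner et al., 2026). Komo and Beierle (2020) showed that c-representations may need exponentially large impacts. Our lower bound uses the same source of growth, a conditional whose verification falsifies several others. For c-representations, however, penalties add up by definition, whereas we have to derive a sufficient amount of additivity from qualitative postulates. We know of no earlier lower bounds of this kind that follow from the splitting postulates themselves.

Sect. 2 provides the background, and Sect. 3 treats (CSynSplit). In Sect. 4 we extract additive costs from (CSynSplit$^g$), and in Sect. 5 we use them to prove the lower bounds. Sect. 6 concludes.

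## 2 Formal Basics

Atoms come from an infinite set that is ordered like the natural numbers. A signature $\Sigma$ is a finite set of atoms, with propositional language $\mathcal L(\Sigma)$ and set of worlds $\Omega(\Sigma)$. We identify a world with its complete conjunction and with its set of true atoms. Thus, $\emptyset$ is the world in which all atoms are false. Worlds over disjoint signatures are combined by juxtaposition or written as tuples. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$.

A conditional $(B|A)$ is *verified* by the models of $AB$ and *falsified* by the models of $A\overline B$. An *OCF* (Spohn, 1988) is a function $\kappa:\Omega(\Sigma)\to\mathbb N_0$ that takes the value $0$. We put $\kappa(A)=\min\{\kappa(\omega)\mid\omega\models A\}$, which is $\infty$ for unsatisfiable $A$. The OCF *accepts* $(B|A)$ if $\kappa(AB)<\kappa(A\overline B)$.

A *belief base* $\Delta$ is a finite set of conditionals together with a signature. All belief bases are assumed to be strongly consistent, i.e., some OCF accepts all their members. By $\xi_\Delta(\omega)$ we denote the set of conditionals in $\Delta$ that $\omega$ falsifies. A world of rank $0$ falsifies no accepted conditional, so $\xi_\Delta(\omega)$ is empty for some $\omega$.

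An *OCF-based inductive inference operator* $\mathbf C$, or *operator* for short, assigns to each belief base $\Delta$ an OCF $\kappa_\Delta$ over its signature such that:

**(DI)** $\kappa_\Delta$ accepts every conditional in $\Delta$.

**(TV)** If $\Delta$ is empty, then $\kappa_\Delta$ is constant.

We write $A\mathrel{|\!\sim}_\Delta B$ if $A$ is unsatisfiable or $\kappa_\Delta$ accepts $(B|A)$.

A set of conditionals *tolerates* $\delta$ if some world verifies $\delta$ and falsifies no member of the set. The tolerance partition (Pearl, 1990) is obtained as follows. Let $\Delta^{\geq0}=\Delta$, let $\Delta^j$ consist of the members of $\Delta^{\geq j}$ tolerated by $\Delta^{\geq j}$, and let $\Delta^{\geq j+1}=\Delta^{\geq j}\setminus\Delta^j$. By consistency, each $\delta\in\Delta$ lies in some $\Delta^j$ with $j<|\Delta|$. We call $j$ the *level* of $\delta$.

**Definition 1 (splittings; Heyninck et al., 2023; Spiegel et al., 2026).** Let $\Sigma$ be the disjoint union of possibly empty sets $\Sigma_1,\Sigma_2,\Sigma_3$. For $i\in\{1,2\}$, let $\Delta_i$ be the belief base over $\Sigma_i\cup\Sigma_3$ consisting of all members of $\Delta$ that use only these atoms, and let $\Delta_3=\Delta_1\cap\Delta_2$. If $\Delta=\Delta_1\cup\Delta_2$, this is a *conditional syntax splitting*. It is

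- *safe* if, for both $i$, each world over $\Sigma_3$ extends to a world over $\Sigma_i\cup\Sigma_3$ that falsifies nothing in $\Delta_i$;
- *generalized safe* if the same holds with $\Delta_i\setminus\Delta_3$ in place of $\Delta_i$.

The following postulates range over all generalized safe splittings, all $\{i,i'\}=\{1,2\}$, all $A,B\in\mathcal L(\Sigma_i)$, all satisfiable $D\in\mathcal L(\Sigma_{i'})$, and all complete conjunctions $E$ over $\Sigma_3$.

**(CRel$^g$)** $AE\mathrel{|\!\sim}_\Delta B$ iff $AE\mathrel{|\!\sim}_{\Delta_i}B$.

**(CInd$^g$)** $AE\mathrel{|\!\sim}_\Delta B$ iff $AED\mathrel{|\!\sim}_\Delta B$.

**(CSynSplit$^g$)** Both (CRel$^g$) and (CInd$^g$) hold.

Their restrictions to safe splittings are (CRel), (CInd), and (CSynSplit).

**Definition 2 (number of ranks, inference problem, renaming invariance).** For an operator $\mathbf C$, let $\rho_{\mathbf C}(n)$ be the supremum of the number of different values of $\kappa_\Delta$ over all $\Delta$ with $|\Delta|\leq n$. The *inference problem* of $\mathbf C$ is to decide, given $\Delta$, $A$, and $B$, whether $A\mathrel{|\!\sim}_\Delta B$. We call $\mathbf C$ *renaming-invariant* if, for every bijection $\sigma$ between signatures, $A\mathrel{|\!\sim}_\Delta B$ holds iff $\sigma A\mathrel{|\!\sim}_{\sigma\Delta}\sigma B$.

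Note that $\rho_{\mathbf C}$ counts only occupied ranks, so it depends on the inference relations alone. We will use the postulates mostly in the following form.

**Lemma 3.** *Let $\mathbf C$ satisfy (CSynSplit$^g$), and consider a generalized safe splitting of $\Delta$. For all $x,x'\in\Omega(\Sigma_1)$, $y\in\Omega(\Sigma_2)$, and $e\in\Omega(\Sigma_3)$, the numbers*
$$\kappa_\Delta(xey)-\kappa_\Delta(x'ey)\qquad\text{and}\qquad\kappa_{\Delta_1}(xe)-\kappa_{\Delta_1}(x'e)$$
*have the same sign in $\{-1,0,1\}$. For safe splittings, (CSynSplit) suffices.*

*Proof.* Assume $x\neq x'$. With $A=x\vee x'$, $B=x$, $D=y$, and $E=e$, the two postulates say that one number is negative iff the other is. Now exchange $x$ and $x'$. ∎

The class $\mathrm P^{\mathrm{NP}}$ contains the problems decidable in polynomial time with an NP oracle. For $\mathrm P^{\mathrm{NP}}_{\parallel}$, all queries must be asked in one parallel round. Hardness refers to polynomial-time many-one reductions. We use three known facts.

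**(F1)** A constant number of rounds of parallel NP queries can be replaced by one round (Buss and Hay, 1991).

**(F2)** Consider lists of formulas $\varphi_1,\dots,\varphi_{2k}$ whose satisfiable members form an initial segment. Deciding whether this segment has odd length is $\mathrm P^{\mathrm{NP}}_{\parallel}$-hard (Wagner, 1987).

**(F3)** Read assignments to $z_0,\dots,z_{k-1}$ as binary numbers, where $z_j$ has weight $2^j$. It is $\mathrm P^{\mathrm{NP}}$-hard to recognize the formulas that are unsatisfiable or whose least model is odd. This is the result of Krentel (1988) on odd maximum satisfying assignments, after negating all variables and taking the complement.

## 3 Conditional Syntax Splitting at the Cost of System Z

We first construct an inexpensive operator satisfying (CSynSplit) and then show that it is optimal.

### 3.1 Override Inference

Verifying a specific conditional may require falsifying more general ones. Deriving priorities from such conflicts is a familiar idea (Pearl, 1990; Geffner and Pearl, 1992). Our operator charges a world one unit for each conditional that it falsifies or that lies below a falsified one.

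**Definition 4 (override inference).** A world is *admissible* for $\delta\in\Delta$ if it verifies $\delta$ and falsifies only conditionals of smaller level than $\delta$. A *witness* for $\delta$ is an admissible world $\omega$ with minimum $|\xi_\Delta(\omega)|$. We say that $\delta$ *overrides* $\gamma$ if some witness for $\delta$ falsifies $\gamma$.

For $S\subseteq\Delta$, let ${\downarrow}S$ be the least superset of $S$ that contains every conditional overridden by one of its members. *Override inference* $\mathbf C^{ov}$ is given by
$$\kappa^{ov}_\Delta(\omega)=|{\downarrow}\xi_\Delta(\omega)|.$$

Witnesses exist by the definition of the tolerance partition.

**Example 5 ($\Delta^b$).** Let $\Delta^b=\{(f|b),(w|b),(\overline f|p),(b|p)\}$ be the usual belief base about birds, flying, wings, and penguins. The first two conditionals have level $0$ and override nothing. The last two have level $1$, and their only witness is $pb\overline fw$. They therefore override $(f|b)$ but not $(w|b)$. We obtain $\kappa^{ov}(pbw)=1<2=\kappa^{ov}(pb\overline w)$, so penguins inherit wings.

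**Lemma 6.** *$\mathbf C^{ov}$ is a renaming-invariant operator.*

*Proof.* A world that falsifies nothing has rank $0$. Hence $\kappa^{ov}_\Delta$ is an OCF and (TV) holds. Every world falsifying $\delta$ has rank at least $|{\downarrow}\{\delta\}|$. Levels strictly decrease along overriding, so a witness $\omega$ for $\delta$ satisfies ${\downarrow}\xi_\Delta(\omega)\subseteq{\downarrow}\{\delta\}\setminus\{\delta\}$. This proves (DI). The definition does not depend on the names of atoms. ∎

The next lemma shows that overriding can be determined within a subbase. The part on levels is known (Spiegel et al., 2026), and we include its short proof.

**Lemma 7.** *Consider a generalized safe splitting of $\Delta$, and let $\delta\in\Delta_i$ with $i\in\{1,2\}$. Then $\delta$ overrides the same conditionals in $\Delta$ as in $\Delta_i$.*

*Proof.* Let $i=1$. Every extension $\omega\in\Omega(\Sigma)$ of $u\in\Omega(\Sigma_1\cup\Sigma_3)$ satisfies $\xi_\Delta(\omega)\cap\Delta_1=\xi_{\Delta_1}(u)$. By generalized safety, there is an extension $\hat u$ with $\xi_\Delta(\hat u)=\xi_{\Delta_1}(u)$.

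Suppose that $\Delta^{\geq j}\cap\Delta_1=\Delta_1^{\geq j}$. Restricting worlds, and conversely passing from $u$ to $\hat u$, shows that a member of this set is tolerated by $\Delta^{\geq j}$ iff it is tolerated by $\Delta_1^{\geq j}$. By induction, the members of $\Delta_1$ have the same levels in both belief bases.

The same two operations therefore preserve admissibility for $\delta$. Neither enlarges the falsified set, so the minimum size of this set is the same in $\Delta$ and in $\Delta_1$. Consequently, a witness in $\Delta$ falsifies nothing outside $\Delta_1$ and restricts to a witness in $\Delta_1$. Conversely, a witness $u$ in $\Delta_1$ yields the witness $\hat u$ in $\Delta$. ∎

**Proposition 8.** *Override inference satisfies (CRel$^g$) and (CInd), and thus (CSynSplit).*

*Proof.* By symmetry, let $i=1$.

**(I)** Consider a generalized safe splitting and $u\in\Omega(\Sigma_1\cup\Sigma_3)$. By Lemma 7, every extension $\omega$ of $u$ has $\kappa^{ov}_\Delta(\omega)\geq\kappa^{ov}_{\Delta_1}(u)$, with equality for $\hat u$. Hence the two OCFs agree on all formulas over $\Sigma_1\cup\Sigma_3$, which gives (CRel$^g$).

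**(II)** Consider a safe splitting and worlds $x,y,e$ over $\Sigma_1,\Sigma_2,\Sigma_3$. By Lemma 7,
$${\downarrow}\xi_\Delta(xey)={\downarrow}\xi_{\Delta_1}(xe)\ \cup\ {\downarrow}\xi_{\Delta_2}(ey),$$
where the closures on the right are taken in $\Delta_1$ and $\Delta_2$. Both consist of falsifiable conditionals. By safety, $\Delta_3$ contains no falsifiable conditional, so the union is disjoint. For $F\in\mathcal L(\Sigma_1)$ and satisfiable $D\in\mathcal L(\Sigma_2)$, it follows that
$$\kappa^{ov}_\Delta(FED)=\kappa^{ov}_{\Delta_1}(FE)+\kappa^{ov}_{\Delta_2}(ED).$$
The last term is finite and is the same for $F=AB$ and $F=A\overline B$. The comparison of these two ranks therefore does not depend on $D$, which gives (CInd). ∎

A shared conditional is charged only once, even if it is overridden from both sides of a splitting. This is why (CInd$^g$) fails.

**Example 9 ($\Delta^c$).** Let $\Delta^c=\{(\overline c|\top),(\overline z|\top),(\overline a|a\vee c),(\overline b|b\vee c)\}$. The splitting with $\Sigma_1=\{a,z\}$, $\Sigma_2=\{b\}$, and $\Sigma_3=\{c\}$ is generalized safe. Each of the last two conditionals overrides exactly $(\overline c|\top)$. The worlds $\{z\}$, $\{a\}$, $\{z,b\}$, and $\{a,b\}$ thus have ranks $1$, $2$, $3$, and $3$. For $A=a\overline z\vee\overline az$, we can infer $z$ from $A\overline c$ but not from $A\overline cb$.

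The example also shows that override inference does not extend System Z. System Z prefers $\{c,z\}$ to $\{a\}$, while both have rank $2$ here.

Proposition 8 and Example 9 show that (CSynSplit) does not imply (CSynSplit$^g$). Spiegel et al. (2026, Sect. 7) state this separation, but their argument has a gap. Their operator uses System W if the belief base has a safe splitting in which neither subbase contains the other, and System Z otherwise. On their belief base $\Delta^k$, it uses System Z and does not infer $w$ from $pbf$. After adding $(v|\top)$ for a fresh atom $v$, it uses System W and does draw this inference, which violates (CRel). Override inference confirms that their statement is correct.

### 3.2 Ranks and Complexity

**Proposition 10.** *We have $\rho_{\mathbf C^{ov}}(n)\leq n+1$, and the inference problem of $\mathbf C^{ov}$ is in $\mathrm P^{\mathrm{NP}}_{\parallel}$.*

*Proof.* For $|\Delta|=n$, all ranks lie in $\{0,\dots,n\}$.

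Call $h:\Delta\to\{0,\dots,n-1\}$ a *grading* if each $\delta$ has a verifying world that falsifies only conditionals $\gamma$ with $h(\gamma)<h(\delta)$. The level function is a grading, and it is the pointwise least one. Indeed, if $h(\delta)=j$, then by induction on $j$ the world chosen for $\delta$ falsifies only conditionals of level less than $j$. So $\Delta^{\geq j}$ tolerates $\delta$, and the level of $\delta$ is at most $j$.

We ask four rounds of NP queries, for all $\delta,\gamma\in\Delta$ and all $j\leq n$.

1. Is there a grading $h$ with $h(\delta)\leq j$? The answers determine the levels.
2. Is there an admissible world for $\delta$ that falsifies at most $j$ conditionals? The answers make witnesses recognizable in polynomial time.
3. Is there a witness for $\delta$ that falsifies $\gamma$? The answers make $\kappa^{ov}_\Delta(\omega)$ computable in polynomial time.
4. Does $AB$ have a model of rank at most $j$, and does $A\overline B$? The answers decide the inference.

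The claim follows from (F1). ∎

**Proposition 11.** *If an operator $\mathbf C$ satisfies (CSynSplit), then $\rho_{\mathbf C}(n)\geq n+1$ and its inference problem is $\mathrm P^{\mathrm{NP}}_{\parallel}$-hard.*

*Proof.* Let $\Delta=\{(\overline{z_1}|\top),\dots,(\overline{z_n}|\top)\}$ over $\{z_1,\dots,z_n\}\cup Y$, where $Y$ is a set of further atoms. We apply Lemma 3 with $\Sigma_3=\emptyset$. For $\Sigma_1=Y$, (TV) shows that ranks do not depend on $Y$. For $\Sigma_1=\{z_j\}$, (DI) shows that making $z_j$ true strictly increases the rank.

For $0\leq j\leq n$, let $T_j$ be the complete conjunction over $z_1,\dots,z_n$ that makes exactly $z_{j+1},\dots,z_n$ true. All models of $T_j$ have the same rank, and this rank strictly decreases with $j$. This gives $n+1$ ranks.

Given an instance of (F2) over $Y$, put $n=2k$ and $\varphi_0=\top$. Then
$$\bigvee_{j=0}^{n}T_j\varphi_j\ \mathrel{|\!\sim}_\Delta\ \bigvee_{j\text{ odd}}T_j$$
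holds iff the largest index of a satisfiable $\varphi_j$ is odd. ∎

Thus, override inference is optimal for (CSynSplit) in both respects.

## 4 Additive Costs from (CSynSplit$^g$)

Lemma 3 preserves the sign of a rank difference but says nothing about its size. In this section we recover sizes by weighing a change in one belief base against a change in a disjoint one. Building an ordered group from a separable and symmetric preference is a standard method in measurement theory (Krantz et al., 1971; Pivato, 2014). We need a version that respects generalized safe splittings and prove it in full.

A *copy* of a belief base is its image under an order-preserving injection of its signature into the atoms. In this section, we only consider belief bases in which every conditional mentions an atom. Two of them are *disjoint* if their signatures are disjoint. They then form a safe splitting of their union $\Delta\sqcup\Delta'$, with $\Sigma_3=\emptyset$.

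**Definition 12 (comparison, exchangeability).** Fix an operator $\mathbf C$. A *comparison* is a triple $m=(\Delta,\omega,\omega')$ of a belief base and two of its worlds. Its *sign* $\operatorname{sgn}(m)$ is the sign of $\kappa_\Delta(\omega)-\kappa_\Delta(\omega')$, and its *reverse* is $m^-=(\Delta,\omega',\omega)$. Copies and disjoint unions of comparisons are formed componentwise. The operator is *exchangeable* if $\operatorname{sgn}(m\sqcup\tilde m^-)=0$ whenever $\tilde m$ is a copy of $m$ disjoint from $m$.

Exchangeability thus says that, on two disjoint copies of a belief base, the worlds $(\omega,\omega')$ and $(\omega',\omega)$ have equal rank.

**Lemma 13.** *Let $\mathbf C$ satisfy (CSynSplit$^g$).*

1. *If two disjoint comparisons have nonnegative signs, the sign of their union is the larger of the two. Dually, for nonpositive signs it is the smaller one. In particular, adding a comparison of sign $0$ never changes a sign.*
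2. *If $\mathbf C$ is renaming-invariant, it is exchangeable.*

*Proof.* For 1, pass from $(\omega_1,\omega_2)$ to $(\omega_1',\omega_2')$ through $(\omega_1',\omega_2)$, and apply Lemma 3 to both steps. For 2, the renaming that swaps the two copies fixes their union and swaps $(\omega,\omega')$ with $(\omega',\omega)$. A strict inequality between their ranks would imply the opposite one. ∎

**Proposition 14.** *Let $\mathbf C$ be exchangeable and satisfy (CSynSplit$^g$). There are a totally ordered abelian group $G$ and, for each belief base $\Delta$ over $\Sigma$, a cost function $K_\Delta:\Omega(\Sigma)\to G$ with $K_\Delta(\emptyset)=0$, such that:*

**(K1)** *$K_\Delta(\omega)<K_\Delta(\omega')$ iff $\kappa_\Delta(\omega)<\kappa_\Delta(\omega')$.*

**(K2)** *Corresponding worlds of copies have equal costs.*

**(K3)** *For every generalized safe splitting and all $x,x',y,e$ as in Lemma 3,*
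$$K_\Delta(xey)-K_\Delta(x'ey)=K_{\Delta_1}(xe)-K_{\Delta_1}(x'e).$$

*Proof.* **(I)** Let $M$ be the commutative monoid of finite formal sums of comparisons, with reversal applied termwise. To define the sign of a sum, choose pairwise disjoint copies of its terms and take the sign of their union. The empty sum has sign $0$.

The choice of copies does not matter. Suppose that $R\sqcup m$ is a chosen union, and let $\tilde m$ and $\hat m$ be disjoint copies of $m$ on fresh atoms. By exchangeability and Lemma 13, the comparison $R\sqcup m\sqcup\tilde m\sqcup\hat m^-$ has both the sign of $R\sqcup m$ and the sign of $R\sqcup\tilde m$. So the terms can be moved to fresh atoms one at a time, and any two choices can be moved to a common third one.

The rule of Lemma 13(1) therefore holds in $M$. Moreover, $\operatorname{sgn}(s^-)=-\operatorname{sgn}(s)$ and $\operatorname{sgn}(s+s^-)=0$ for all $s\in M$.

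**(II)** Put $s\succeq t$ iff $\operatorname{sgn}(s+t^-)\geq0$. This relation is total, and $s+u\succeq t+u$ holds iff $s\succeq t$. It is transitive because
$$(s+t^-)+(t+u^-)=(s+u^-)+(t+t^-).$$
Identifying $s$ and $t$ when $s\succeq t\succeq s$ thus gives a totally ordered abelian group $G$. In it, $-[s]=[s^-]$, the sign of $[s]$ is $\operatorname{sgn}(s)$, and copies of a comparison have the same class.

Define $K_\Delta(\omega)=[(\Delta,\omega,\emptyset)]$. Then $K_\Delta(\emptyset)=0$, and (K2) holds. On three disjoint copies of $\Delta$, the worlds
$$(\omega,\omega',\emptyset),\qquad(\omega',\omega,\emptyset),\qquad(\omega',\emptyset,\omega)$$
have equal rank, by exchangeability and Lemma 3. Comparing the first with the last shows that $(\Delta,\omega,\omega')+(\Delta,\omega',\emptyset)+(\Delta,\emptyset,\omega)$ has sign $0$. Hence
$$[(\Delta,\omega,\omega')]=K_\Delta(\omega)-K_\Delta(\omega'),\tag{1}$$
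which proves (K1).

**(III)** Let $\tilde\Delta_1$ be a copy of $\Delta_1$ over a fresh signature $\tilde\Sigma$. The signatures $\Sigma_1\cup\tilde\Sigma$, $\Sigma_2$, and $\Sigma_3$ split $\Delta\sqcup\tilde\Delta_1$ into $\Delta_1\sqcup\tilde\Delta_1$ and $\Delta_2$. This splitting is generalized safe because some world falsifies nothing in $\tilde\Delta_1$.

By Lemma 3, the comparison of $(xey,x'e)$ with $(x'ey,xe)$ in $\Delta\sqcup\tilde\Delta_1$ has the same sign as the comparison of $(xe,x'e)$ with $(x'e,xe)$ in $\Delta_1\sqcup\tilde\Delta_1$. The latter sign is $0$ by exchangeability. So $[(\Delta,xey,x'ey)]=[(\Delta_1,xe,x'e)]$, and (K3) follows from (1). ∎

Thus, a change inside $\Sigma_1$ has a cost that depends neither on $\Delta_2\setminus\Delta_3$ nor on the world over $\Sigma_2$.

## 5 Lower Bounds for (CSynSplit$^g$)

In Sect. 5.1 we construct belief bases on which costs must grow geometrically. We derive the bound on complexity in Sect. 5.2 and the bound on ranks in Sect. 5.3.

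### 5.1 Ladders

**Definition 15 (ladder $\Gamma_N$).** For $N\geq1$, take atoms $c_0<a_1<b_1<c_1<\dots<a_N<b_N<c_N$. Let $H_i$ be the conjunction saying that all atoms before $a_i$ are false. Let $F_i$ be the conjunction saying that $c_i$ is true and all atoms before it are false. The *ladder* $\Gamma_N$ consists of $(\overline{c_0}|\top)$ and the following conditionals for $1\leq i\leq N$.

| conditional | verified by | falsified by |
|---|---|---|
| $(\overline{a_i}\mid a_i\vee F_{i-1})$ | $\overline{a_i}F_{i-1}$ | $a_i$ |
| $(\overline{b_i}\mid b_i\vee F_{i-1})$ | $\overline{b_i}F_{i-1}$ | $b_i$ |
| $(\overline{a_i}\mid b_iH_i)$ | $\overline{a_i}b_iH_i$ | $a_ib_iH_i$ |
| $(\overline{b_i}\mid a_iH_i)$ | $a_i\overline{b_i}H_i$ | $a_ib_iH_i$ |
| $(\overline{c_i}\mid c_i\vee a_ib_iH_i)$ | $\overline{c_i}a_ib_iH_i$ | $c_i$ |

The ladder has $5N+1$ conditionals. To see that it is consistent, give $c_i$ the weight $5^i$ and give $a_i$ and $b_i$ the weight $2\cdot5^{i-1}$. Ranking each world by the total weight of its true atoms accepts every conditional.

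**Lemma 16.** *Let $\kappa$ accept $\Gamma_N$, let $1\leq i\leq N$, and let $S$ be a world containing $c_i$ or a later atom. For $v\in\{a_i,b_i\}$,*
$$\kappa(\emptyset)<\kappa(\{c_{i-1}\})<\kappa(\{v\})<\kappa(\{a_i,b_i\})<\kappa(S).$$

*Proof.* Each nonempty world falsifies a conditional, so $\emptyset$ is the only world of rank $0$. For each $j$ and each $v\in\{a_j,b_j\}$, acceptance gives the following inequalities between ranks of formulas:
$$\kappa(c_{j-1})\leq\kappa(F_{j-1})<\kappa(v)\leq\kappa(a_jb_jH_j)<\kappa(c_j).\tag{2}$$
Hence every world containing $c_i$ or a later atom has rank at least $\kappa(c_i)$. For $V\in\{a_i\overline{b_i}H_i,\ \overline{a_i}b_iH_i\}$, (2) and the third and fourth conditionals yield
$$\kappa(F_{i-1})<\kappa(V)<\kappa(a_ib_iH_i)<\kappa(c_i).$$
So the minimal models of $F_{i-1}$, of the two formulas $V$, and of $a_ib_iH_i$ contain no atom from $c_i$ on. By (2), a minimal model of $F_{i-1}$ contains neither $a_i$ nor $b_i$. These minimal models are therefore $\{c_{i-1}\}$, $\{a_i\}$, $\{b_i\}$, and $\{a_i,b_i\}$. ∎

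If the cost of $\{a_i,b_i\}$ were the sum of the costs of $\{a_i\}$ and $\{b_i\}$, costs would double at each step. But no splitting of the ladder separates $a_i$ from $b_i$, so an operator may grant a discount on the pair, as override inference does in Example 9. We bound this discount with a larger belief base that has six versions of each of the two atoms. There, one world collects the discount 36 times while paying for only 12 atoms.

Fix $i$ with $1\leq i\leq N$. Let $L$ be the set of atoms of $\Gamma_N$ before $a_i$, and let $U$ be the set of its atoms from $c_i$ on. Let $I=\{1,\dots,6\}$. Choose atoms $a^1<\dots<a^6<b^1<\dots<b^6$ after $L$, followed by pairwise disjoint sets $U^{pq}$ of size $|U|$ for $p,q\in I$. Let $\Gamma^{pq}$ be the copy of $\Gamma_N$ over $L\cup\{a^p,b^q\}\cup U^{pq}$. For nonempty $P,Q\subseteq I$, put
$$\Gamma^{P,Q}=\bigcup_{p\in P,\ q\in Q}\Gamma^{pq},$$
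over the union of the signatures. This belief base is consistent, as we see by giving each atom the weight of its original. Its *row* $p$ is the set $\{a^p\}\cup\bigcup_{q\in Q}U^{pq}$, and its *column* $q$ is the set $\{b^q\}\cup\bigcup_{p\in P}U^{pq}$.

**Lemma 17.** *Let $\Sigma_1$ be row $p$ of $\Gamma^{P,Q}$, let $\Sigma_2$ be the union of the other rows, and let $\Sigma_3=L\cup\{b^q\mid q\in Q\}$. This is a generalized safe splitting with first subbase $\Gamma^{\{p\},Q}$. Symmetrically, column $q$ gives a generalized safe splitting with first subbase $\Gamma^{P,\{q\}}$.*

*Proof.* No conditional mentions atoms of two rows. A conditional of $\Gamma^{p'q}$ that mentions no row uses only $L\cup\{b^q\}$, so it also belongs to $\Gamma^{pq}$. We thus have a conditional syntax splitting with the stated subbase.

By the table, a conditional of $\Gamma_N$ that mentions an atom of $\{a_i\}\cup U$ is falsified only by worlds containing an atom of this set. Hence, making all atoms of a row false avoids falsifying any conditional that mentions this row, whatever the world over $\Sigma_3$ is. This is generalized safety. The same argument applies to $\{b_i\}\cup U$ and the columns. ∎

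These splittings are not safe, since their subbases share the lower part of the ladder. This is the point at which the generalized postulate is needed.

**Proposition 18.** *Let $\mathbf C$ be exchangeable and satisfy (CSynSplit$^g$), and put $w_j=K_{\Gamma_N}(\{c_j\})$. Then $w_0>0$, and $2w_i>3w_{i-1}$ for $1\leq i\leq N$.*

*Proof.* Write $K=K_{\Gamma_N}$ and
$$\alpha=K(\{a_i\}),\qquad\beta=K(\{b_i\}),\qquad g=K(\{a_i,b_i\}),\qquad r=\alpha+\beta-g.$$
By Lemma 16 and (K1), we have $0<w_{i-1}<\min\{\alpha,\beta\}$ and $g<w_i$. Let $K^{p\bullet}$, $K^{\bullet q}$, and $K^{\bullet\bullet}$ be the cost functions of $\Gamma^{\{p\},I}$, $\Gamma^{I,\{q\}}$, and $\Gamma^{I,I}$. Whenever we change a world within one row or one column, we compute the change of cost by Lemma 17, (K3), and (K2).

**(I)** We first show that, for all $p,q\in I$,
$$K^{\bullet q}(\{b^q\})<w_i\qquad\text{and}\qquad K^{p\bullet}(\{a^p\})<w_i.\tag{3}$$
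Work in $\Gamma^{I,\{q\}}$, and let $c$ be the copy of $c_i$ in $U^{1q}$. The worlds $\{c\}$ and $\emptyset$ differ only in row $1$, so $K^{\bullet q}(\{c\})=w_i$. By (DI) for $(\overline c\mid c\vee a^1b^qH_i)$, there is a world $S$ with $b^q\in S$, $S\cap L=\emptyset$, and $K^{\bullet q}(S)<w_i$.

Delete the atoms of the rows from $S$, one row at a time. Each deletion lowers the cost by $K(\{b_i\}\cup T)-K(\{b_i\})$ for some $T\subseteq\{a_i\}\cup U$. This amount is nonnegative by Lemma 16. The final world is $\{b^q\}$, which proves the first inequality. The second is symmetric.

**(II)** Let $\mathcal A=\{a^1,\dots,a^6\}$ and $\mathcal B=\{b^1,\dots,b^6\}$. In $\Gamma^{\{p\},I}$, adding the atoms of $\mathcal B$ column by column gives
$$K^{p\bullet}(\mathcal B)=6\beta,\qquad K^{p\bullet}(\{a^p\}\cup\mathcal B)=K^{p\bullet}(\{a^p\})+6(g-\alpha).$$
Therefore,
$$K^{p\bullet}(\{a^p\}\cup\mathcal B)-K^{p\bullet}(\mathcal B)=K^{p\bullet}(\{a^p\})-6r.\tag{4}$$

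In $\Gamma^{I,I}$, start from $\emptyset$, add $\mathcal B$ column by column, and then add $\mathcal A$ row by row. Using (4) and then (3), we obtain
$$K^{\bullet\bullet}(\mathcal A\cup\mathcal B)=\sum_{q\in I}K^{\bullet q}(\{b^q\})+\sum_{p\in I}\bigl(K^{p\bullet}(\{a^p\})-6r\bigr)<12w_i-36r.$$
Every nonempty world falsifies a conditional of $\Gamma^{I,I}$. So $\emptyset$ is the only world of rank $0$, and the left-hand side is positive. Hence $3r<w_i$.

**(III)** Combining the inequalities gives
$$3w_i>3g=3\alpha+3\beta-3r>6w_{i-1}-w_i.$$
Positive integer factors can be cancelled from inequalities in $G$, so $2w_i>3w_{i-1}$. ∎

Disjoint ladders now yield a binary counter. For $k\geq1$, let $\Lambda_k$ be the union of $k$ disjoint copies of $\Gamma_{2k-1}$, numbered $0,\dots,k-1$. It has at most $10k^2$ conditionals and can be constructed in time polynomial in $k$. Let $z_j$ be the atom corresponding to $c_{2j}$ in copy $j$.

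**Proposition 19.** *Let $\mathbf C$ be exchangeable and satisfy (CSynSplit$^g$). For all worlds $S,S'\subseteq\{z_0,\dots,z_{k-1}\}$,*
$$\kappa_{\Lambda_k}(S)<\kappa_{\Lambda_k}(S')\qquad\text{iff}\qquad\sum_{z_j\in S}2^j<\sum_{z_j\in S'}2^j.$$

*Proof.* By (K2) and (K3), $K_{\Lambda_k}(S)=\sum_{z_j\in S}w_{2j}$. Proposition 18 gives $4w_{i+2}>6w_{i+1}>9w_i$, and thus $w_{i+2}>2w_i$. By induction, $w_{2j}>\sum_{l<j}w_{2l}$. So the largest index at which $S$ and $S'$ differ decides which of them costs more. The claim follows from (K1). ∎

Thus, all exchangeable operators satisfying (CSynSplit$^g$) order these $2^k$ worlds in the same way, namely lexicographically.

### 5.2 Complexity

**Proposition 20.** *If a renaming-invariant operator satisfies (CSynSplit$^g$), its inference problem is $\mathrm P^{\mathrm{NP}}$-hard. This holds even when the belief bases are restricted to $\Lambda_1,\Lambda_2,\dots$.*

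*Proof.* The operator is exchangeable by Lemma 13. Given a formula $\varphi$ over $z_0,\dots,z_{k-1}$, let $A$ be the conjunction of $\varphi$ with the negations of all other atoms of $\Lambda_k$. By Proposition 19, $A\mathrel{|\!\sim}_{\Lambda_k}z_0$ holds iff $\varphi$ is unsatisfiable or its least model is odd. Now apply (F3). ∎

This bound is attained. Lexicographic inference (Lehmann, 1995) is induced by a total preorder on worlds and is therefore OCF-based. It is renaming-invariant, satisfies (CSynSplit$^g$) (Spiegel et al., 2026), and is decidable in $\mathrm P^{\mathrm{NP}}$ (Eiter and Lukasiewicz, 2000).

### 5.3 Number of Ranks

For the number of ranks, we can dispense with renaming invariance. Call an operator *copy-invariant* if it assigns equal ranks to corresponding worlds of copies. Such an operator may still use the order of the atoms. The first lemma obtains copy invariance by the usual Ramsey argument for indiscernibles. The second shows that a failure of exchangeability itself requires exponentially many ranks.

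**Lemma 21.** *For every operator $\mathbf C$ satisfying (CSynSplit$^g$), there is a copy-invariant operator $\mathbf C^*$ satisfying (CSynSplit$^g$) with $\rho_{\mathbf C^*}(n)\leq\rho_{\mathbf C}(n)$ for all $n$.*

*Proof.* Enumerate the belief bases, up to copying, as $\Theta_1,\Theta_2,\dots$. If $\Theta_j$ has $s$ atoms, each set of $s$ atoms carries exactly one copy of $\Theta_j$. Colour this set with the total preorder on $\{0,1\}^s$ that $\mathbf C$ induces for that copy. For each $j$ there are finitely many colours. By the infinite Ramsey theorem, there are infinite sets of atoms $X_1\supseteq X_2\supseteq\cdots$ such that all copies of $\Theta_j$ inside $X_j$ have the same colour. Let $\mathbf C^*$ assign this preorder to every copy of $\Theta_j$, with its classes numbered consecutively from $0$.

On each belief base, $\mathbf C^*$ uses as many ranks as $\mathbf C$ uses on some copy of it. Each instance of (DI), (TV), (CRel$^g$), or (CInd$^g$) concerns one belief base and at most one subbase. Copy the belief base into $X_j$, where $j$ is at least as large as the indices of both. There the two operators draw the same inferences from both belief bases, so the instance holds for $\mathbf C^*$. ∎

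**Lemma 22.** *Let $\mathbf C$ be copy-invariant and satisfy (CSynSplit$^g$). If $\mathbf C$ is not exchangeable, there is $d\geq1$ such that $\rho_{\mathbf C}(dt)\geq2^t$ for all $t\geq1$.*

*Proof.* Let $(\Delta,\omega,\omega')$ violate exchangeability, and put $d=|\Delta|$. Then $\omega\neq\omega'$, and $d\geq1$ by (TV). Take $t$ copies of $\Delta$, each lying entirely before the next. We claim that the $2^t$ worlds in $\{\omega,\omega'\}^t$ have different ranks in their union. Write $\approx$ for equality of ranks. By Lemma 3, a copy on which two worlds agree can be added or removed without affecting $\approx$.

Suppose that two of the $2^t$ worlds have equal rank, and remove all copies on which they agree. On the remaining $k\geq1$ copies, we have $(u,\omega)\approx(u',\omega')$ for some tuples $u,u'$ of length $k-1$. Add a copy number $k+1$ after the others. By copy invariance, the same equality holds on the copies $1,\dots,k-1,k+1$. Hence
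$$(u,\omega,\omega')\approx(u',\omega',\omega')\approx(u,\omega',\omega).$$
Removing the first $k-1$ copies gives $(\omega,\omega')\approx(\omega',\omega)$. By copy invariance, this holds for any two copies of which one lies entirely before the other.

Given two arbitrary disjoint copies, add a third one after both. Then
$$(\omega,\omega',\omega')\approx(\omega',\omega',\omega)\approx(\omega',\omega,\omega').$$
Removing the third copy gives $(\omega,\omega')\approx(\omega',\omega)$ again. This contradicts the choice of $(\Delta,\omega,\omega')$. ∎

**Proposition 23.** *If an operator $\mathbf C$ satisfies (CSynSplit$^g$), then for all sufficiently large $n$,*
$$\rho_{\mathbf C}(n)\geq2^{\lfloor\sqrt{n/10}\rfloor}.$$

*Proof.* By Lemma 21, we may assume that $\mathbf C$ is copy-invariant. If it is exchangeable, Proposition 19 gives $\rho_{\mathbf C}(10k^2)\geq2^k$ for all $k\geq1$. Otherwise, Lemma 22 gives $\rho_{\mathbf C}(n)\geq2^{\lfloor n/d\rfloor}$ for a constant $d$, which exceeds the stated bound for large $n$. ∎

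Thus, no OCF-based operator with polynomially many ranks satisfies (CSynSplit$^g$).

## 6 Conclusions and Future Work

Allowing subbases to share falsifiable conditionals changes what an OCF-based operator can achieve. The best possible worst-case bounds on strongly consistent belief bases are as follows.

| postulates | ranks on $n$ conditionals | complexity (renaming-invariant operators) |
|---|---|---|
| (CSynSplit) | $n+1$ | $\mathrm P^{\mathrm{NP}}_{\parallel}$-complete |
| (CRel$^g$) and (CInd) | $n+1$ | $\mathrm P^{\mathrm{NP}}_{\parallel}$-complete |
| (CSynSplit$^g$) | between $2^{\Omega(\sqrt n)}$ and $2^n$ | $\mathrm P^{\mathrm{NP}}$-complete |

Override inference attains the first two rows. So the drowning effect, as formalized by (CInd), can be avoided at the worst-case cost of System Z. The upper bounds in the last row come from lexicographic inference, whose ranks depend only on the set of falsified conditionals. The last two rows show that, given (CRel$^g$), the increase is caused by the step from (CInd) to (CInd$^g$).

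Two questions remain open. The first is the exact number of ranks that (CSynSplit$^g$) requires. The second concerns preferential operators that are not OCF-based, such as System W and c-inference. Our construction of costs needs a total preorder on worlds, and we do not know whether some preferential operator satisfies (CSynSplit$^g$) within $\mathrm P^{\mathrm{NP}}_{\parallel}$.
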